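# Weakly closed pseudoconvex sets and superreflexivity

Claude

*Autonomous unpublished manuscript*

**Introduction and preliminaries.** A closed set is pseudoconvex if, seen from any of its points, it lies in the closed convex hull of its tangent cone there. Borwein and O'Brien [2] proved that this condition forces convexity for weakly closed sets in reflexive spaces, and for norm closed sets in superreflexive spaces. Their limiting example is a bounded, weakly closed, disconnected set whose pseudotangent cones all equal the whole space. It consists of two closed convex sets without support points, in an incomplete normed space or a Fréchet space. The Bishop–Phelps theorem excludes this method in Banach spaces.

The positive results have since been extended [1], [4]. Closed pseudoconvex sets are convex in reflexive spaces by Lau's nearest point theorem [11], in Banach spaces with a smooth norm by the principle of Borwein and Preiss [3], and in Asplund spaces by the work of Fabian [8]. In the other direction, the nowhere differentiable norm of $\ell_1(\omega_1)$ gives an easy counterexample, which we regard as known: the complement of the open unit ball. That set is weakly dense. We know of no earlier weakly closed counterexample in a Banach space.

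We show that sets with all the listed properties of the Borwein–O'Brien example exist in Banach spaces, even in spaces of type 2. In fact they arise from every failure of superreflexivity. If $X$ is not superreflexive, then a quotient of some space finitely representable in $X$ contains such a set. If boundedness is dropped, no quotient is needed. So among hypotheses inherited under finite representability, superreflexivity is the weakest under which pseudoconvexity implies convexity, even for weakly closed sets. Finally we show that, for $X=\ell_1$, one cannot both keep boundedness and avoid the quotient.

## 1. Definitions

All spaces are real Banach spaces, smooth means Gâteaux smooth, and $\rightharpoonup$ denotes weak convergence. An *interval* of a linearly ordered set is any order-convex subset. The ordered sum $\Lambda_1+\Lambda_2+\cdots$ places the sets $\Lambda_j$ one after another.

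DEFINITION 1. For $a\in A\subset Y$, the *tangent cone* $T(A,a)$ consists of the norm limits of sequences $t_n(a_n-a)$ with $a_n\in A$, $a_n\to a$ and $t_n\ge0$. Its closed convex hull is the *pseudotangent cone* $P(A,a)$. A closed set $A$ is *pseudoconvex* if $A-a\subset P(A,a)$ for all $a\in A$. We call a non-empty closed set $A$ *full* if $P(A,a)=Y$ for all $a\in A$.

DEFINITION 2. $Y$ is *finitely representable* in $X$ if, for every $\varepsilon>0$, each finite dimensional subspace of $Y$ is $(1+\varepsilon)$-isomorphic to a subspace of $X$. The space $X$ is *superreflexive* if every such $Y$ is reflexive.

DEFINITION 3. A function $F:Y\to[0,\infty]$ is *evasive* if:

(a) $F(0)\le1$, and $\{F\le s\}$ is weakly closed for every $s\le1$;

(b) for each $v$ in some dense subspace there is $c>0$ with $F(x+\tau v)\le F(x)+c\tau$ for all $x\in Y$ and $\tau>0$;

(c) if $F(x)\le1$ and $\varepsilon>0$, there are $h_+,h_-\in Y$ with $\|h_++h_-\|<\varepsilon$ and $F(x+\tau h_\pm)\le F(x)-\tau$ for all small $\tau>0$.

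## 2. Full sets

PROPOSITION 1. *If $F$ is evasive on $Y$, then*
$$A=\{(x,r)\in Y\times\mathbb R:\ F(x)+\operatorname{dist}(r,\{-2,2\})\le1\}$$
*is weakly closed, disconnected and full. It is bounded if $\{F\le1\}$ is bounded.*

**Proof.** Weak closedness follows from (a), and the last assertion is clear. The set contains $(0,\pm2)$ and no point with $r=0$, so it is disconnected.

Let $a=(x,r)\in A$ and $\beta\in\mathbb R$. Take $v,c$ as in (b) and $h_\pm$ as in (c), and put $c'=c+|\beta|$. For small $\tau>0$,
$$F(x+\tau(v+c'h_\pm))\le F(x)-|\beta|\tau .$$
Hence both vectors $(v+c'h_\pm,\beta)$ lie in $T(A,a)$. Their midpoint is within $c'\varepsilon/2$ of $(v,\beta)$. Since $\varepsilon$ is arbitrary, $(v,\beta)\in P(A,a)$, and such vectors are dense. ∎

The mechanism is easiest to see in an explicit case.

EXAMPLE. (i) *The space $\ell_1(\omega_1)$ contains a weakly closed, disconnected, full set.*

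(ii) *The space $c_0(\ell_1(\omega_1))$ contains a bounded one.*

**Proof.** (i) Write the elements of $E=\ell_1(\omega_1)$ as $x=(p_{j\gamma},z_{j\gamma})$, with $j\ge1$ and $\gamma<\omega_1$. Put
$$m_j(x)=4^j\sum_\gamma p_{j\gamma},\qquad q_j(x)=\sum_\gamma\big|\,4^j|p_{j\gamma}|-|z_{j\gamma}|\,\big|,$$
$$F=\sum_j\big(2^{-j}|1-m_j|+q_j\big).$$
Then $F(0)=1$, and $F$ is a sum of non-negative weakly continuous functions. This gives (a). Condition (b) holds for finitely supported $v$.

If $F(x)\le1$, then $|m_j(x)|\le q_j(x)+\sum_\gamma|z_{j\gamma}|\to0$. Choose a large $j$ with $m_j(x)<1$, and $\gamma$ with $p_{j\gamma}=z_{j\gamma}=0$. Let $h_\pm$ have the entries $(2^{-j},\pm2^j)$ at $(j,\gamma)$ and vanish elsewhere. Adding $\tau h_\pm$ leaves $q_j$ unchanged and raises $m_j$ by $2^j\tau$. For small $\tau$ it therefore lowers $F$ by $\tau$. As $\|h_++h_-\|=2^{1-j}$, (c) holds.

(ii) On $c_0(E)$ use
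$$\tilde F(x)=\sum_{n\ge1}\big(2^{-n}F(x_n)+\max(\|x_n\|-1,0)\big).$$
Conditions (a) and (b) hold as before. For (c), choose $n$ with $\|x_n\|<1$, take $h_\pm$ for $F$ at $x_n$, and place $2^nh_\pm$ in the $n$th coordinate. The set $\{\tilde F\le1\}$ lies in the ball of radius 2.

Both spaces are isomorphic to their products with $\mathbb R$, so Proposition 1 applies. ∎

The density $\omega_1$ is the least possible, since separable spaces have equivalent smooth norms. The space in (ii) embeds in $\ell_\infty$, which therefore contains a bounded, weakly closed, disconnected, pseudoconvex set.

## 3. A construction on a tree

A general non-superreflexive space offers neither $\ell_1$ nor $c_0$. We replace the first by a linear order and the second by a tree.

Fix an $\eta_1$-set $\Gamma$ [9, Chapter 13]. This is a linearly ordered set in which, for any countable subsets $\Gamma'<\Gamma''$ (possibly empty), some $\gamma$ satisfies $\Gamma'<\gamma<\Gamma''$. Let $C$ be the set of functions $b:\{+,-\}\times\Gamma\to[0,1]$ such that
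$$\|b\|_1\le1,\qquad b(+,\gamma)\,b(-,\gamma')=0\quad\text{whenever }\gamma\ge\gamma'.$$
The set $C$ is pointwise closed. Each $b\in C$ has a *gap point*: a point $\gamma$ strictly above the support of $b(+,\cdot)$ and strictly below that of $b(-,\cdot)$.

Let $\mathcal N$ be the set of finite sequences of norm one elements of $C$, including the empty sequence. Put $\Theta=\mathcal N\times\{+,-\}\times\Gamma$. For $n\ge1$, let $\Theta_n$ consist of the triples $(t,\pm,\gamma)$ in which $t$ has length $n-1$.

Let $D^*$ be the set of sequences $(b_n)_{n\ge1}$ in $C$ such that $b_{n+1}\ne0$ implies $\|b_n\|_1=1$. Identify such a sequence with the function $d$ on $\Theta$ given by
$$d((b_1,\dots,b_{n-1}),\cdot)=b_n\quad\text{whenever }b_n\neq0,$$
and zero elsewhere. A function $d$ belongs to $D^*$ exactly when every $d(t,\cdot)$ lies in $C$ and
$$d((b_1,\dots,b_k),\cdot)\ne0\ \Longrightarrow\ d((b_1,\dots,b_{i-1}),\cdot)=b_i\quad(1\le i\le k).\tag{1}$$
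These conditions survive pointwise limits, so $D^*$ is compact in $[0,1]^\Theta$. Let $D\subset D^*$ consist of the eventually zero sequences. Thus $D\subset\ell_1(\Theta)$.

For $f\in\ell_1(\Theta)$ and $H\subset\Gamma$ write
$$f(t,\pm,H)=\sum_{\gamma\in H}f(t,\pm,\gamma),\qquad m_n(f)=\sum_{\theta\in\Theta_n}f(\theta),\qquad L(f)=\sum_n2^{-n}m_n(f).$$
Then $0\le L<1$ on $D$. The unit vectors of $\ell_1(\Theta)$ are denoted $\delta_\theta$.

In this section $G$ and $W$ are spaces with the following properties.

**(G)** $G$ is the closed span of unit vectors $g_\theta$ $(\theta\in\Theta)$ with continuous biorthogonal functionals $p\mapsto p(\theta)$. If $\sum|p(\theta)|<\infty$, then $p=\sum p(\theta)g_\theta$. For each $n$, some element of $G^*$ equals 1 at $g_\theta$ for $\theta\in\Theta_n$ and vanishes at the other $g_\theta$.

**(W)** $W$ is the closed span of a bounded family $w_{t,\gamma}$ $(t\in\mathcal N,\gamma\in\Gamma)$. There is a bounded family $\psi_{t,H}\in W^*$, indexed by $t\in\mathcal N$ and the initial segments $H$ of $\Gamma$ (including $\Gamma$), such that $\psi_{t,H}(w_{s,\gamma})$ is 1 if $s=t$ and $\gamma\in H$, and is 0 otherwise.

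Define the bounded operator $Z:\ell_1(\Theta)\to W$ by $Z\delta_{(t,\pm,\gamma)}=\pm w_{t,\gamma}$. Then
$$\psi_{t,H}(Zf)=f(t,+,H)-f(t,-,H).\tag{2}$$
After multiplying the norm of $W$ by a constant, we may assume $\|\psi_{t,H}\|\le1/12$. Give $G\oplus W$ the sum norm. For $p\in G$ put $\hat p(\theta)=2^np(\theta)$ on $\Theta_n$. For $x=(p,z)\in G\oplus W$ and $d\in D$ put
$$\rho(x,d)=(1+\|Z\|)\,\|\hat p-d\|_1+\|z-Zd\|\in[0,\infty].$$

The next result is our substitute for weak compactness. The coordinate $z$ prevents convergence to an infinite branch, and the coordinate $p$ charges for any mass lost in the limit.

PROPOSITION 2. *Let $(x_\alpha,d_\alpha)$ be a universal net in $(G\oplus W)\times D$ with $x_\alpha\rightharpoonup x$ and $\rho(x_\alpha,d_\alpha)\le2$. Then some $d\in D$ satisfies*
$$\rho(x,d)+\lim\|d_\alpha-d\|_1\le\lim\rho(x_\alpha,d_\alpha).$$

**Proof.** Write $x_\alpha=(p_\alpha,z_\alpha)$ and $x=(p,z)$. Let $d=(b_n)\in D^*$ be the pointwise limit of $d_\alpha$.

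Suppose $d\notin D$, so that $\|b_n\|_1=1$ for all $n$. Put $t_n=(b_1,\dots,b_{n-1})$, let $H_n$ be the set of points below a gap point of $b_n$, and let
$$\chi_n=2\psi_{t_n,H_n}-\psi_{t_n,\Gamma},\qquad\text{so that }\|\chi_n\|\le\tfrac14 .$$
Fix $n$. Eventually $d_\alpha(t_{n+1},\cdot)\ne0$. Then $d_\alpha(t_n,\cdot)=b_n$ by (1), and $\chi_n(Zd_\alpha)=1$ by (2). As $\|z_\alpha-Zd_\alpha\|\le2$, we obtain $\chi_n(z)\ge1/2$ for every $n$. But $(\chi_n)$ is bounded and tends to zero at each $w_{t,\gamma}$, hence at $z$. This contradiction shows that $d\in D$.

We use the following consequence of dominated convergence, which is valid for nets in $\ell_1$. If $f_\alpha\to f$ pointwise and $f\in\ell_1$, then
$$\|f_\alpha\|_1-\|f_\alpha-f\|_1\to\|f\|_1.\tag{3}$$
Applied to the non-negative functions $d_\alpha|_{\Theta_n}$, it gives
$$\varepsilon_n:=\lim m_n(d_\alpha)-m_n(d)=\lim\|(d_\alpha-d)|_{\Theta_n}\|_1 .$$

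Now take $f_\alpha=\hat p_\alpha-d_\alpha$ and $f=\hat p-d$. We have $f_\alpha\to f$ pointwise and $\|f_\alpha\|_1\le2$. So $f$, $\hat p_\alpha$ and $\hat p$ lie in $\ell_1(\Theta)$. By (G) and weak convergence, $m_n(\hat p_\alpha)\to m_n(\hat p)$. Thus $m_n(f_\alpha-f)\to-\varepsilon_n$ for each $n$, and (3) yields
$$\lim\|f_\alpha\|_1\ge\|f\|_1+\varepsilon,\qquad\text{where }\varepsilon=\sum_n\varepsilon_n.\tag{4}$$

In particular $\varepsilon$ is finite, and we can choose $N$ with $m_N(d)=0$ and $\varepsilon_N<1$. Eventually $m_N(d_\alpha)<1$, so that $d_\alpha$, like $d$, vanishes on every $\Theta_n$ with $n>N$. Hence $\lim\|d_\alpha-d\|_1=\varepsilon$. Weak lower semicontinuity of the norm now gives
$$\|z-Zd\|\le\lim\|z_\alpha-Zd_\alpha\|+\|Z\|\varepsilon .$$
Together with (4), multiplied by $1+\|Z\|$, this is the assertion. ∎

PROPOSITION 3. *Suppose that $G$ and $W$ satisfy (G) and (W), and that $Y$ has a Schauder decomposition into infinitely many subspaces isomorphic to $G\oplus W$. Then $Y$ carries an evasive function $F$. If $Z(D)$ is bounded, so is $\{F\le1\}$.*

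**Proof.** Choose isomorphisms $\iota_j$ of $G\oplus W$ onto the summands, scaled so that $\|\iota_j\|\le4^{-j}$. Write $x=\sum_{j\ge1}\iota_j\pi_jx$, where each $\pi_j:Y\to G\oplus W$ is bounded and linear. For $\mathbf d=(d_j)\in D^{\mathbb N}$ put
$$\Phi(x,\mathbf d)=\sum_j\big(\rho(\pi_jx,d_j)+2^{-j}(1-L(d_j))\big),\qquad F(x)=\inf_{\mathbf d}\Phi(x,\mathbf d).$$
All terms are non-negative, and $F(0)\le\Phi(0,0)=1$.

Suppose $x_\alpha\rightharpoonup x$ and $\Phi(x_\alpha,\mathbf d_\alpha)\le2$. Pass to a universal subnet and apply Proposition 2 for each $j$, obtaining $\mathbf d\in D^{\mathbb N}$. Since $|L(f)|\le\|f\|_1$, the $j$th term of $\Phi(x,\mathbf d)$ is at most the limit of the $j$th terms of $\Phi(x_\alpha,\mathbf d_\alpha)$. Therefore
$$\Phi(x,\mathbf d)\le\limsup\Phi(x_\alpha,\mathbf d_\alpha).$$
This proves (a). With $x_\alpha=x$, it also shows that the infimum is attained whenever $F(x)\le1$.

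Let $v$ be a finite linear combination of vectors $\iota_j(g_\theta,0)$ and $\iota_j(0,z)$. Then $c=\sum_j\rho(\pi_jv,0)$ is finite, and $\Phi(x+\tau v,\mathbf d)\le\Phi(x,\mathbf d)+c\tau$. This proves (b).

For (c), let $F(x)=\Phi(x,\mathbf d)\le1$ and fix any $j$. Write $d_j=(b_i)$, and let $n$ be the first index with $\|b_n\|_1<1$. Put $t=(b_1,\dots,b_{n-1})$, take a gap point $\gamma$ of $b_n$, and set
$$\theta_\pm=(t,\pm,\gamma),\qquad h_\pm=2^{j+n}\iota_j(2^{-n}g_{\theta_\pm},\pm w_{t,\gamma}).$$
For small $\tau>0$, both functions $d_j+2^{j+n}\tau\delta_{\theta_\pm}$ belong to $D$. Substitute one of them for $d_j$, and the corresponding $x+\tau h_\pm$ for $x$. Every $\rho$ term is unchanged, while $2^{-j}L(d_j)$ grows by $\tau$. Hence $F(x+\tau h_\pm)\le F(x)-\tau$. The $W$ components cancel in $h_++h_-$, so $\|h_++h_-\|\le2^{1-j}$. As $j$ was arbitrary, (c) follows.

Finally, let $\Phi(x,\mathbf d)\le1$ and $\pi_jx=(p,z)$. Then $\sum|p(\theta)|\le\|\hat p-d_j\|_1+L(d_j)\le2$, so $\|p\|\le2$ by (G). Also $\|z\|\le1+\|Zd_j\|$. Summing over $j$ gives $\|x\|\le3+\sup_{d\in D}\|Zd\|$. ∎

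## 4. Pseudoconvexity and superreflexivity

Let $X$ be non-superreflexive. By a theorem of Brunel and Sucheston [5], [6] (see also [13]), some space finitely representable in $X$ has a normalized basis $(e_i)$ with these two properties:

- $\|\sum a_ie_{k_i}\|=\|\sum a_ie_i\|$ whenever $k_1<k_2<\cdots$;
- replacing $a_ke_k+a_{k+1}e_{k+1}$ by $(a_k+a_{k+1})e_k$ in a finite sum does not increase its norm.

Ostrovskii and Randrianantoanina [13] used such bases to embed families of graphs in all non-superreflexive spaces, and we use them in a similar spirit.

For a linearly ordered set $\Lambda$, put $\|\sum a_ie_{\lambda_i}\|=\|\sum a_ie_i\|$ when $\lambda_1<\dots<\lambda_k$. Let $J(\Lambda)$ be the resulting completion. It is finitely representable in $X$. Every non-decreasing map $\phi:\Lambda\to\Lambda'$ induces a contraction $e_\lambda\mapsto e_{\phi(\lambda)}$. We need three consequences.

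**(J1)** The functionals $s_I$, which sum the coefficients over an interval $I$, are uniformly bounded. For an initial segment, collapse it and its complement to two points. Any interval is a difference of two initial segments.

**(J2)** The restrictions $R_H$ to initial segments $H$ are uniformly bounded. Indeed, collapse $\Lambda\setminus H$ to one of its points $\lambda$, and subtract $s_{\Lambda\setminus H}(x)e_\lambda$.

**(J3)** Put $J_0(\Lambda)=\ker s_\Lambda$. In an ordered sum $\Lambda_1+\Lambda_2+\cdots$, collapse each of any chosen summands to one of its points. The resulting contraction annihilates $J_0(\Lambda_j)$ for the chosen $j$ and fixes it for the others.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\mathcal S$ be the class of spaces isomorphic to a closed subspace of some ultrapower $J_0(\Lambda)_{\mathcal U}$. These ultrapowers are finitely representable in $X$. Let $\mathcal Q$ be the class of spaces isomorphic to quotients of members of $\mathcal S$. Each $J(\Lambda)$ lies in $\mathcal S$: adjoin a last point $*$ and use $x\mapsto x-s_\Lambda(x)e_*$.

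PROPOSITION 4. *Given $Y_1,Y_2,\ldots$ in $\mathcal S$, some member of $\mathcal S$ has a Schauder decomposition whose $j$th summand is isomorphic to $Y_j$. The same holds for $\mathcal Q$. In particular, both classes are closed under finite direct sums.*

**Proof.** Represent $Y_j$ as $S_j/K_j$, with $K_j\subset S_j\subset J_0(\Lambda_j)_{\mathcal U}$, and with $K_j=0$ in the case of $\mathcal S$. By (J3), the $S_j$ form a Schauder decomposition of their closed span $S$ in $J_0(\Lambda_1+\Lambda_2+\cdots)_{\mathcal U}$. Let $K$ be the closed span of the $K_j$. The $j$th projection maps $K$ onto $K_j$. So the decomposition passes to $S/K$, with summands $S_j/K_j$. ∎

PROPOSITION 5. (i) *The class $\mathcal S$ contains a space satisfying (G) and a space satisfying (W).*

(ii) *The class $\mathcal Q$ contains a space satisfying (W) in which $Z(D)$ is bounded.*

**Proof.** (i) Well-order each $\Theta_n$ and take $G=J(\Theta_1+\Theta_2+\cdots)$, with $g_\theta=e_\theta$. The required functionals come from (J1). By (J2) and density, the map $\alpha\mapsto R_{[0,\alpha)}p$ is norm continuous on the ordinals for every $p\in G$. If $\sum|p(\theta)|<\infty$, transfinite induction gives $R_{[0,\alpha)}p=\sum_{\theta<\alpha}p(\theta)g_\theta$ for all $\alpha$. This proves (G).

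For (W), order $\mathcal N$ linearly and $\mathcal N\times\Gamma$ lexicographically. Take $W=J(\mathcal N\times\Gamma)$ with its unit vectors, and $\psi_{t,H}=s_{\{t\}\times H}$.

(ii) We begin with a standard averaging estimate for subsymmetric sequences (compare [12, Vol. I, §3.a]). Put $v_i=e_{2i-1}-e_{2i}$ and $\kappa_m=\|v_1+\dots+v_m\|$. Let $H_i$ be a possibly empty initial segment of $\Lambda_i$. Then, in $J(\Lambda_1+\dots+\Lambda_m)$,
$$\kappa_m\Big|\sum_{i=1}^ms_{H_i}(x)\Big|\le2m\|x\|\qquad\text{for }x\in J_0(\Lambda_1)+\dots+J_0(\Lambda_m).\tag{5}$$
To see this, send $H_i$ to $2i-1$ and $\Lambda_i\setminus H_i$ to $2i$. The image of $x$ is $\sum a_iv_i$, where $a_i=s_{H_i}(x)$. Hence $\sum_{r=0}^{2m-1}\sum_ia_iv_{i+r}$ has norm at most $2m\|x\|$. In this vector each of $v_{m+1},\dots,v_{2m}$ has coefficient $\sum a_i$. Deleting the other $v_k$ by (J3) gives (5).

Next fix $N\ge1$, a sign $\sigma$, and $k\in\{1,\dots,N\}$. The sets
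$$C_H=\Big\{b\in C:\sum_{\gamma\in H}b(\sigma,\gamma)\ge k/N\Big\}$$
increase with the initial segment $H$ of $\Gamma$. So $C$ has a linear order in which they are all initial segments. Give $D\subset C^{\mathbb N}$ the associated lexicographic order, and adjoin a last point $*$. Call the result $\Lambda^N_{\sigma,k}$. The set
$$I^N_{\sigma,k}(t,H)=\{d\in D:\ d(t,\sigma,H)\ge k/N\}$$
consists of the sequences that begin with $t$ and whose next term lies in $C_H$. It is therefore an interval of $\Lambda^N_{\sigma,k}$, for all $t$ and $H$ simultaneously.

Let $\Lambda^N$ be the ordered sum of the $2N$ sets $\Lambda^N_{\sigma,k}$, and let $\Lambda=\Lambda^1+\Lambda^2+\cdots$. Using the points of $\Lambda^N$, define
$$u^N_d=\frac1{\kappa_{2N}}\sum_{\sigma,k}\big(e_{(\sigma,k,d)}-e_{(\sigma,k,*)}\big),\qquad \psi^N_{t,H}=\frac{\kappa_{2N}}N\sum_{\sigma,k}\sigma\,s_{I^N_{\sigma,k}(t,H)} .$$
Then $\|u^N_d\|=1$. Separate the two signs and write each interval as a difference of initial segments. Four applications of (5) show that $\psi^N_{t,H}$ has norm at most 16 on the span of $\{u_d^N:d\in D\}$. Moreover
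$$\psi^N_{t,H}(u^N_d)=\frac{\lfloor Nd(t,+,H)\rfloor-\lfloor Nd(t,-,H)\rfloor}N .$$

Let $u_d=(u^N_d)_N\in J_0(\Lambda)_{\mathcal U}$, and let $S$ be the closed span of these vectors. Limits along $\mathcal U$ give functionals $\psi_{t,H}\in S^*$ of norm at most 16, with
$$\psi_{t,H}(u_d)=d(t,+,H)-d(t,-,H).\tag{6}$$
Let $W$ be the quotient of $S$ by their common kernel. The $\psi_{t,H}$ act on $W$ and separate its points.

For $t\in\mathcal N$, let $d_t\in D$ be $t$ followed by zeros. Then $d'=d_t+\delta_{(t,+,\gamma)}$ also belongs to $D$. Define $w_{t,\gamma}$ to be the class of $u_{d'}-u_{d_t}$. It has norm at most 2, and by (6) the functionals take on it the values required in (W). So $Z$ is defined and satisfies (2).

Comparing (2) with (6), we see that $Zd$ is the class of $u_d$ for every $d\in D$. Hence the $w_{t,\gamma}$ span a dense subspace of $W$, and $Z(D)$ is bounded. ∎

The pieces now combine to give the main result.

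THEOREM 1. *For a Banach space $X$ the following are equivalent.*

(i) *$X$ is not superreflexive.*

(ii) *Some Banach space finitely representable in $X$ contains a weakly closed pseudoconvex set which is not convex.*

(iii) *Some quotient of a Banach space finitely representable in $X$ contains a bounded, weakly closed pseudoconvex set which is not convex.*

*When these hold, the sets in (ii) and (iii) can be taken disconnected and full.*

**Proof.** If $X$ is superreflexive, all the spaces in (ii) and (iii) are reflexive. Their weakly closed pseudoconvex subsets are then convex by [2, Corollary 1].

Suppose that $X$ is not superreflexive, and take $G$ and $W$ from Proposition 5(i). By Proposition 4 there is $Y\in\mathcal S$ satisfying the hypothesis of Proposition 3, and $Y\times\mathbb R\in\mathcal S$. Propositions 3 and 1 give a weakly closed, disconnected, full set in $Y\times\mathbb R$. These properties are preserved by isomorphisms, so (ii) holds.

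With $W$ from Proposition 5(ii) instead, $Y\times\mathbb R$ belongs to $\mathcal Q$ and the set is bounded. This gives (iii). ∎

James [10] constructed a non-reflexive space of type 2. Since type 2 is preserved by finite representability and by quotients, we obtain the following.

COROLLARY 1. *There is a Banach space of type 2 containing a bounded, weakly closed, disconnected set whose pseudotangent cones all equal the whole space.*

It remains to show that (ii) and (iii) cannot be merged. A space finitely representable in $\ell_1$ embeds in an ultrapower of $\ell_1$. By Kakutani's theorem [12, Vol. II, §1.b], this ultrapower is an $\ell_1$-sum of spaces $L_1(\mu)$ with $\mu$ finite. The summands are weakly compactly generated, so they have equivalent smooth norms. The next theorem therefore shows that the quotient in (iii) is necessary for $X=\ell_1$. Its proof follows the category method of Deville, Godefroy and Zizler [7].

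THEOREM 2. *Let $E$ be the $\ell_1$-sum of any family of Banach spaces having equivalent smooth norms. Then every bounded, weakly closed pseudoconvex set $A\subset E$ is convex.*

**Proof.** Assume that $A$ is non-empty. It suffices to find, for each $y\notin A$, a point $a\in A$ with $y\notin a+P(A,a)$. For then $A$ is the intersection of the convex sets $a+P(A,a)$. Translate so that $y=0$. Since $A$ is weakly closed, some finite sum $f$ of squares of continuous linear functionals satisfies $f\ge1$ on $A$.

Let $\mathcal P$ be the Banach space of Lipschitz, Gâteaux differentiable functions on $E$, with norm $|g(0)|+\operatorname{Lip}g$. All infima below are over $A$. Let $U_\varepsilon$ consist of those $g\in\mathcal P$ such that, for some $\eta>0$,
$$\operatorname{diam}\{x\in A:(f+g)(x)<\inf(f+g)+\eta\}\le4\varepsilon .$$
This set is open because $A$ is bounded. We show that it is dense.

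Let $g\in\mathcal P$ and $s>0$. Choose a functional $x^*$ of norm at most one, depending on finitely many summands, such that $\varphi=f+g-sx^*$ satisfies
$$\inf\varphi<\inf(f+g-s\|\cdot\|)+s\varepsilon/2 .$$
Let $R$ be the projection onto those summands. If $x\in A$ and $\varphi(x)<\inf\varphi+s\varepsilon/2$, then
$$\|x-Rx\|\le\|x\|-x^*(x)<\varepsilon.\tag{7}$$

The space $RE$ has an equivalent smooth norm. So there is a Lipschitz, Gâteaux differentiable $\beta:RE\to[0,1]$ with $\beta(0)=1$ which vanishes outside the $\varepsilon$-ball. Given $0<\tau<s\varepsilon/2$, choose $x_1\in A$ with $\varphi(x_1)<\inf\varphi+\tau/2$, and put
$$\varphi_1(x)=\varphi(x)-\tau\beta(R(x-x_1)).$$
If $x\in A$ and $\varphi_1(x)<\inf\varphi_1+\tau/2$, then $\varphi_1(x)<\inf\varphi$. This forces both $\|R(x-x_1)\|\le\varepsilon$ and (7). Thus $\varphi_1-f\in U_\varepsilon$. Taking first $s$ and then $\tau$ small proves density.

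By Baire's theorem there is $g\in\bigcap_nU_{1/n}$ with $\operatorname{Lip}g\cdot\sup_A\|x\|<2$. Minimizing sequences for $f+g$ on $A$ are Cauchy, so the minimum is attained at some $a\in A$. As $f+g$ is locally Lipschitz, its Gâteaux derivative at $a$ is non-negative on $T(A,a)$, and hence on $P(A,a)$. Its value at $-a$ is $-2f(a)-g'(a)a<0$. Therefore $0\notin a+P(A,a)$. ∎

We leave two questions open.

(i) For which non-superreflexive $X$ can the quotient in Theorem 1(iii) be omitted? It can for $c_0$, in which every space is finitely representable, and it cannot for $\ell_1$.

(ii) Can the space in Corollary 1 be chosen of cotype 2 instead of type 2?
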